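# All Minimal Unions of a Bounded Number of Tree Pattern Languages Can Be Printed in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that for every $k\ge2$ and every finite alphabet, the $N$ minimal unions of at most $k$ tree pattern languages containing a sample of size $n$ can be printed in time $N^{2-2/k}n^{O(1)}$, and the first $t$ of them in time $t^{2-2/k}n^{O(1)}$. For $k=2$ this gives polynomial delay. For $k\ge3$, an elementary reduction shows that time linear in $N$ would beat exhaustive search for cliques.

## 1 Preliminary

We use the terminology of Arimura [4]. Fix $k\ge2$ and a finite ranked alphabet $\Sigma$. The degrees of all polynomials below may depend on $k$ and $\Sigma$. We assume that $\Sigma$ has a constant $\mathbf a$ and a nonconstant symbol $\mathbf f$, since otherwise there are only finitely many ground terms.

A *tree pattern* is a first-order term. It is *regular* if no variable is repeated. We write $p\le q$ when $p$ is an instance of $q$, and $L(p)$ for the set of ground instances of $p$. For a set $P$ of patterns, let $L(P)=\bigcup_{p\in P}L(p)$. The class $\mathcal{TPL}^k$ consists of the languages $L(P)$ with $|P|\le k$.

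A nonempty finite set $E$ of terms has a least general generalization $\operatorname{lgg}E$, computed as follows (Plotkin [13]). Descend from the root while all the terms carry the same symbol, handling their variables like constants. Where the symbols differ, the subterms form a *disagreement tuple*. Replace it by a new variable, using the same variable exactly for equal tuples.

A *sample* is a nonempty finite set $S$ of ground terms, and $n$ is its total size. A *minimal language* of $S$ is an inclusion-minimal member of $\mathcal{TPL}^k$ containing $S$. A set of at most $k$ patterns defining one is a *$k$-minimal multiple generalization*, or *$k$-mmg*. We denote the number of minimal languages by $N$.

Two earlier results set our problem.

**Theorem 1 (Arimura, Shinohara and Otsuki [5])** *If $\sharp\Sigma>k$, one $k$-mmg of a sample can be computed in polynomial time.*

The condition on $\Sigma$ gives *compactness*: if $L(p)\subseteq L(Q)$ and $|Q|\le k$, then $p\le q$ for some $q\in Q$.

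**Theorem 2 (Arimura [4])** *It is NP-complete to decide whether some union of at most $k$ tree pattern languages contains given positive examples and avoids given negative ones.*

A consistent union exists exactly when some $k$-mmg of the positive examples is consistent. From this, [4] concludes that printing all $k$-mmgs is NP-hard. That argument leaves open whether the list is hard to produce or merely long.

## 2 All minimal unions can be printed efficiently

We consider the following problem.

> **ALL-MMG($k$)**
> **Instance:** A sample $S$ over $\Sigma$.
> **Output:** Exactly one $k$-mmg for each minimal language of $S$.

Our main theorem allows repeated variables and does not assume compactness.

**Theorem 3** *There are a constant $c=c(k,\Sigma)$ and a deterministic algorithm for ALL-MMG($k$) that prints its $t$-th output within time $O(t^{2-2/k}n^c)$ and halts within time $O(N^{2-2/k}n^c)$.*

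We first list certain covers of the sample. We then show that every such cover leads to a minimal language in polynomial time, and that only polynomially many lead to the same one.

### Covers and boxes

A subset of $S$ is *closed* if it is empty or has the form $S\cap L(p)$. The *closure* of a nonempty $E\subseteq S$ is $S\cap L(\operatorname{lgg}E)$. A *cover* is a tuple $A=(A_1,\dots,A_k)$ of closed sets with union $S$. It is *tight* if it is minimal under componentwise inclusion. We let $A$ also stand for the set of patterns $\{\operatorname{lgg}A_i: A_i\ne\emptyset\}$, so that $L(A)$ is defined.

Every $L(P)\in\mathcal{TPL}^k$ containing $S$ contains $L(A)$ for some tight cover $A$. Indeed, we can start from the sets $S\cap L(p)$, $p\in P$, and shrink them. In particular, every minimal language is the language of a tight cover.

A *box* of a relation $R\subseteq V_1\times\dots\times V_k$ is a tuple $T$ of nonempty sets with $T_1\times\dots\times T_k\subseteq R$. Boxes are ordered by componentwise inclusion. Any box can be extended greedily to a maximal one in polynomial time.

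**Lemma 4** *From $S$ one can compute in polynomial time a $k$-ary relation whose maximal boxes correspond bijectively to the tight covers. The correspondence is computable in polynomial time, and so is a tight cover below any given cover.*

**Proof.** We form two kinds of *basic patterns* from each $w\in S$.

- For a position $\alpha$ of $w$, keep the symbols on the path from the root to $\alpha$, inclusive.
- For two distinct positions $\alpha,\beta$ with equal subterms, keep the symbols strictly above $\alpha$ or $\beta$, and put one variable at both positions.

In both cases, replace the remaining subterms by distinct new variables. There are at most $n^2$ basic patterns. If $p$ matches a member of $S$, then
$$L(p)=\bigcap\{L(b): b\text{ basic},\ p\le b\},\tag{1}$$
because basic patterns enforce each function symbol of $p$ and each equality between occurrences of a variable.

Let $\Phi$ consist of $\emptyset$, $S$, and the sets $S\cap L(b)$ with $b$ basic. By (1), every closed set is an intersection of members of $\Phi$. Conversely, such an intersection is closed, since $\emptyset\ne E\subseteq L(b)$ implies $\operatorname{lgg}E\le b$.

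Put $R=\{(\varphi_1,\dots,\varphi_k)\in\Phi^k:\varphi_1\cup\dots\cup\varphi_k=S\}$. By distributivity, $T$ is a box if and only if $(\bigcap T_1,\dots,\bigcap T_k)$ is a cover. Associate with a cover $A$ the box with components $\{\varphi\in\Phi:A_i\subseteq\varphi\}$. This map is an order-reversing embedding, and every box lies in a box of its image. Hence tight covers correspond to maximal boxes, and extending a box tightens the cover. □

**Theorem 5** *Let $R\subseteq V_1\times\dots\times V_k$ have $M$ maximal boxes, and let $v=\sum_i|V_i|$. Given $R$ and $t\ge1$, one can compute $\min(t,M)$ distinct maximal boxes in time $t^{2-2/k}v^{O(k)}$.*

**Proof.** Number the elements of each $V_i$. A *window* is a tuple $U$ such that $U_k=V_k$ and each other $U_i\subseteq V_i$ has the form $\{1,\dots,j\}\cup\{j'\}$ with $0\le j<j'$. There are at most $v^{2k}$ windows. If $i<k$ and $|U_i|\ge2$, deleting either of the two largest elements of $U_i$ gives another window.

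Let $\operatorname{Max}(U)$ be the list of maximal boxes of $R$ restricted to $U$. We compute these lists in order of increasing window size, ending with $(V_1,\dots,V_k)$. If a list has at least $t$ members, we extend $t$ of them to maximal boxes of $R$ and stop. The extensions are distinct, because restricting them to the window recovers the originals. We may therefore assume that all earlier lists have fewer than $t$ members.

Put $\tau=t^{1-2/k}$ and consider a window $U$. For each $i<k$ we define a family $H_i$. If $|U_i|=1$, let $H_i=\{U_i\}$. Otherwise let $u,u'$ be the two largest elements of $U_i$. Give each $K\in\operatorname{Max}(U-u)$ the *key* $K_i\cup\{u\}$, and each $K'\in\operatorname{Max}(U-u')$ the key $K'_i\cup\{u'\}$. Let $H_i$ be the set of keys held by more than $\tau$ members of $\operatorname{Max}(U-u)$. In both cases $|H_i|\le t^{2/k}$.

Generate the following candidates, the first two kinds for every $i<k$ with $|U_i|\ge2$.

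(a) All members of $\operatorname{Max}(U-u)$ and $\operatorname{Max}(U-u')$.

(b) For each pair $K,K'$ with a common key outside $H_i$, the tuple whose $i$-th component is that key and whose other components are $K_j\cap K'_j$.

(c) For each $(Z_1,\dots,Z_{k-1})\in H_1\times\dots\times H_{k-1}$, the tuple completed by $Z_k=\{z:Z_1\times\dots\times Z_{k-1}\times\{z\}\subseteq R\}$.

Keep the candidates that are maximal boxes in $U$, and remove duplicates. The number of candidates is
$$O\bigl(t+t\tau+(t^{2/k})^{k-1}\bigr)=O(t^{2-2/k}).$$
With keys and boxes stored in tries, each candidate costs time $v^{O(k)}$.

It remains to show that every $Z\in\operatorname{Max}(U)$ is generated. If $Z_i\in H_i$ for all $i<k$, then (c) generates it. Otherwise fix $i<k$ with $Z_i\notin H_i$. Then $|U_i|\ge2$. If $Z_i$ omits $u$ or $u'$, then (a) generates $Z$.

In the remaining case, extend $Z-u$ to $K\in\operatorname{Max}(U-u)$ and $Z-u'$ to $K'\in\operatorname{Max}(U-u')$. Since $K_j\supseteq Z_j$ for $j\ne i$, any element of $K_i$ can be added to $Z_i$. Maximality of $Z$ thus gives $K_i=Z_i\setminus\{u\}$. Likewise $K'_i=Z_i\setminus\{u'\}$. Both keys are therefore $Z_i=K_i\cup K'_i$. The tuple formed from $K,K'$ in (b) is a box containing $Z$, so it equals $Z$. □

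### From covers to minimal languages

Without compactness, inclusion between unions cannot be tested pattern by pattern.

**Example 1** Let $\Sigma=\{\mathbf a,\mathbf f\}$ with $\mathbf f$ binary, and write $\langle r,s,t\rangle$ for $\mathbf f(r,\mathbf f(s,t))$. For every context $C$, the language of $\langle C[y],C[\mathbf a],y\rangle$ lies in the union of the languages of $\langle x,x,z\rangle$ and $\langle x,x',\mathbf f(z,z')\rangle$. The pattern is an instance of neither.

To *split* a pattern $p$ at one of its variables $x$ is to replace it by the patterns $p\{x:=\mathbf g(z_1,\dots,z_d)\}$, one for each $\mathbf g\in\Sigma$. Here $d$ is the arity of $\mathbf g$, and the $z_i$ are new. The languages of these patterns partition $L(p)$. A *$g$-refinement* of $p$ is a set obtained from $\{p\}$ by at most $g$ successive splits of members.

**Lemma 6** *There is a constant $g=g(k,\Sigma)$ such that, for $|Q|\le k$, we have $L(p)\subseteq L(Q)$ if and only if some $g$-refinement of $p$ consists of instances of members of $Q$. Consequently this inclusion is decidable in polynomial time.*

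**Proof.** Sufficiency is clear, and $p$ has polynomially many $g$-refinements up to renaming. We prove necessity by induction on $|Q|$. The case $Q=\emptyset$ is vacuous.

Let $\bar x$ be the tuple of variables of $p$. Discard the members of $Q$ whose languages miss $L(p)$. For each remaining $q_i$, renamed apart from $p$, apply a most general unifier of $p$ and $q_i$ to $\bar x$. This gives a tuple $r_i$ such that $p\{\bar x:=s\}\le q_i$ exactly when $s$ is an instance of $r_i$. Thus the $r_i$ together match all ground tuples. Call the number of function symbol occurrences in a tuple its *weight*.

**Claim.** Some $r_i$ is regular and has weight bounded in terms of $k$ and $\Sigma$.

*Proof of Claim.* Given $h$, suppose that every $r_i$ of weight at most $h$ has a repeated variable. For each such $r_i$, choose two positions of one variable. They are incomparable and have depth at most $h$ in their components.

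We build a tuple $s$. In each of the at most $2k$ components containing a chosen position, put the complete $\mathbf f$-tree of depth $h$. Replace all the leaves of these trees by ground terms whose heights are distinct multiples of $h+1$. Put distinct variables in the other components. In the ground components, subterms at incomparable positions of depth at most $h$ have different heights. Hence $s$ has no common instance with any $r_i$ of weight at most $h$. The weight of $s$ can be bounded by a number $F(h)\ge h$ depending only on $h$, $k$ and $\Sigma$.

Define $h_0=0$ and $h_{j+1}=F(h_j)+k$. One of the $k+1$ intervals $(h_j,h_{j+1}]$, $0\le j\le k$, contains the weight of no $r_i$. Take $h=h_j$. If some $r_i$ of weight at most $h$ is regular, we are done. Otherwise build $s$ as above, and treat the tuples $r_i$ of weight greater than $F(h)+k$ in turn.

If $s$ and $r_i$ have a common instance, the heavier tuple $r_i$ has a function symbol at a variable position of $s$. Substitute a different symbol for that variable, with new variables as arguments. This adds one to the weight of $s$, keeps it regular, and separates it from $r_i$. At the end, no ground instance of $s$ matches any $r_i$, a contradiction. (*End of the proof of Claim*)

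Split $p$ along the function symbols of this $r_i$, from the top down. After boundedly many splits, one resulting pattern is an instance of $q_i$, and all the others have languages disjoint from $L(q_i)$. Apply the induction hypothesis to each of the others, with $Q\setminus\{q_i\}$. □

**Lemma 7** *Let $Q$ be a set of at most $k$ patterns of size at most $n$ with $S\subseteq L(Q)$. One can compute in polynomial time a list $\operatorname{Up}(Q)$ of covers that includes every tight cover $A$ with $L(Q)\subseteq L(A)$. In particular, its length is at most a fixed polynomial $\mu(n)$.*

**Proof.** Choose a $g$-refinement of each member of $Q$, and give each resulting pattern an index in $\{1,\dots,k\}$. Let $A'_i$ be the closure of the set of examples matched by patterns of index $i$. Then $A'$ is a cover. Let $\operatorname{Up}(Q)$ list the covers obtained from all choices.

If $L(Q)\subseteq L(A)$, Lemma 6 provides a choice in which every pattern of index $i$ is an instance of $\operatorname{lgg}A_i$. For this choice $A'_i\subseteq A_i$ for all $i$. If $A$ is tight, then $A'=A$. □

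**Lemma 8** *Given a tight cover $A$, one can compute in polynomial time a tight cover $B$ such that $L(B)$ is a minimal language and $L(B)\subseteq L(A)$.*

**Proof.** Call a nonempty set $E\subseteq S$ *safe* if $L(\operatorname{lgg}E)\subseteq L(A)$. Safety can be tested by Lemma 6. We first compute a polynomial-size family $\mathcal F$ of safe sets such that every safe set lies in a member of $\mathcal F$.

Let $E$ be safe and $q=\operatorname{lgg}E$. Take a $g$-refinement $\{q\theta_\lambda\}_\lambda$ with $q\theta_\lambda\le p_\lambda$, where each $p_\lambda$ is a pattern of $A$. Its splits affect a set $X=\{x_1,\dots,x_s\}$ of at most $g$ variables of $q$. After renaming, each $\theta_\lambda$ has domain $X$ and introduces only new variables. The tuples $(x_1,\dots,x_s)\theta_\lambda$ together match all ground $s$-tuples. Choose a position $\alpha_j$ of each $x_j$ in $q$.

Call the data $(\alpha_j)_j$, $(\theta_\lambda,p_\lambda)_\lambda$ a *scheme*. The positions occur in examples, and the other data have boundedly many possible values up to renaming. So all possible schemes can be listed in polynomial time.

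A pattern $r$ *fits* the scheme if it has distinct variables at $\alpha_1,\dots,\alpha_s$ and, when these are named $x_1,\dots,x_s$, satisfies $r\theta_\lambda\le p_\lambda$ for all $\lambda$. If $r$ fits, then $L(r)\subseteq L(A)$.

Since $q=\operatorname{lgg}E$, there is a nonempty $E_0\subseteq E$ of size at most $(g+1)^2$ with two properties:

- for each $j$, two members of $E_0$ have different symbols at $\alpha_j$;
- for each $j\ne j'$, some member of $E_0$ has different subterms at $\alpha_j$ and $\alpha_{j'}$.

Whenever $E_0\subseteq E'\subseteq E$, we can therefore write $\operatorname{lgg}E'=q\rho$ with $\rho$ fixing $X$. As $q\rho\theta_\lambda\le q\theta_\lambda$, the pattern $\operatorname{lgg}E'$ fits. Hence $E$ is contained in
$$\widehat E=\{w\in S:\operatorname{lgg}(E_0\cup\{w\})\text{ fits}\}.$$

**Claim.** Let $r_0=\operatorname{lgg}E_0$. If $r,r'\ge r_0$ both fit, then $\operatorname{lgg}\{r,r'\}$ fits.

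*Proof of Claim.* Name the variables so that $r_0,r,r'$ have $x_j$ at $\alpha_j$ and share no other variables. Call their other variables *ordinary*. We have $r_0=r\rho=r'\rho'$, where $\rho,\rho'$ fix $X$. The pattern $u=\operatorname{lgg}\{r,r'\}$ also has $x_j$ at $\alpha_j$. Fix $\theta=\theta_\lambda$.

Let $(d,d')$ be a disagreement pair of $r,r'$. Since $d\rho=d'\rho'$, one of its members is an ordinary variable. So $(d\theta,d'\theta)$ is a disagreement pair of $r\theta,r'\theta$ at the same position, and these are all their disagreement pairs.

Distinct pairs stay distinct. Suppose $(d\theta,d'\theta)=(e\theta,e'\theta)$, where by symmetry $d$ is an ordinary variable. Then $e=d$, and so $d'\rho'=d\rho=e'\rho'$. If $d'\ne e'$, consider a topmost position where their symbols differ. Because $\rho'$ makes them equal, one has an ordinary variable there. This difference survives $\theta$, a contradiction.

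It follows that $u\theta=\operatorname{lgg}\{r\theta,r'\theta\}$ up to renaming. Hence $u\theta\le p_\lambda$. (*End of the proof of Claim*)

Repeated use of the claim shows that $\operatorname{lgg}\widehat E$ fits, so $\widehat E$ is safe. We obtain $\mathcal F$ by computing $\widehat E$ for all schemes and all nonempty $E_0\subseteq S$ of size at most $(g+1)^2$, and keeping the safe results.

Now suppose that $L(A)$ is not minimal. There are a tight cover $B$ with $L(B)\subsetneq L(A)$ and a term $z\in L(A)\setminus L(B)$. Each nonempty $B_i$ is safe, so it lies in some $F_i\in\mathcal F$. By (1), there is a basic pattern $b_i\ge\operatorname{lgg}B_i$ with $z\notin L(b_i)$. The sets $F_i\cap L(b_i)$ have union $S$, and their lggs define a subset of $L(A)\setminus\{z\}$.

We therefore try all $k$-tuples of sets $F\cap\varphi$ with $F\in\mathcal F$ and $\varphi\in\Phi$, testing inclusions by Lemma 6. Either we learn that $L(A)$ is minimal, or we find a strictly smaller union containing $S$. In the second case we pass to a tight cover below it and repeat.

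At any time, the tight covers visited are distinct and all belong to $\operatorname{Up}$ of the latest one. So there are at most $\mu(n)$ rounds. □

**Proof of Theorem 3.** The *name* of a minimal language is the lexicographically first tight cover defining it. By Lemmas 4, 6 and 7, it can be computed in polynomial time from any tight cover defining the language.

For $s=1,2,4,\dots$, request $s\mu(n)$ tight covers, using Lemma 4 and Theorem 5. Apply Lemma 8 to each, compute the name of the result, and print the patterns of each name not seen before. Halt if fewer than $s\mu(n)$ covers were returned.

By Lemma 7, at most $\mu(n)$ tight covers lead to any one minimal language. Thus a round that does not halt finds at least $s$ minimal languages. A round that halts has processed all tight covers, and so has found all minimal languages. The $t$-th output therefore appears by the first round with $s\ge t$, and the algorithm halts by the first round with $s>N$. Round $s$ takes time $s^{2-2/k}n^{O(1)}$, and these costs form a geometric sum. □

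**Example 2** The dependence on $N$ is necessary. Let $\mathbf f$ be binary and take a term with $v$ leaves $\mathbf a$. Form $v$ examples by changing one leaf to $\mathbf f(\mathbf a,\mathbf a)$. Every subset of this sample is closed, so there are $k^v$ tight covers. Lemma 7 gives $N\ge k^v/v^{O(1)}$.

**Corollary 9** *Over every finite alphabet, ALL-MMG(2) can be solved with polynomial delay. For every $k\ge2$, the consistency problem for $\mathcal{TPL}^k$ can be solved in time $N^{2-2/k}$ times a polynomial in the input size, where $N$ counts the minimal languages of the positive examples.*

**Proof.** For $k=2$, the $t$-th output is ready within time $O(tn^c)$. Keep the outputs in a queue and release one every $O(n^c)$ steps. For consistency, test each output against the negative examples. □

## 3 Linear time for three patterns would beat exhaustive search

The exponent in Theorem 3 equals one only for $k=2$. The next theorem shows an obstacle to exponent one for larger $k$.

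**Theorem 10** *Let $k\ge3$, and let $\mathbf f$ have arity at least two. There are constants $\gamma,c'>0$, depending only on $k$ and $\Sigma$, with the following property. For each fixed $\ell=kr$ with $r\ge2$, a graph $G$ on $D$ vertices can be transformed in time $O(D^{c'})$ into a sample $S$ such that:*

1. *If $G$ has no $\ell$-clique, then $N=O(D^{\ell-\gamma\ell/\log\ell+c'})$.*
2. *Whether $G$ has an $\ell$-clique can be decided from any answer to ALL-MMG($k$) on $S$, in time $O(D^{c'})$ per output.*

We first encode relations by samples, and then encode cliques by a relation with few maximal boxes.

**Lemma 11** *Let $\mathbf f$ have arity at least two, and let $R,M,v$ be as in Theorem 5. One can construct in polynomial time a sample with at most $(M+1)v^{O(1)}$ tight covers. Every maximal box of $R$ is the image of a tight cover under a fixed polynomial time map.*

**Proof.** Take the $V_i$ to be disjoint, with union $V$, and regard $R$ as a family of $k$-subsets of $V$. Let
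$$\mathcal E=\{E\subseteq V:|E|\le k,\ E\notin R\}.$$
This family is closed under subsets. Fix a regular pattern with one variable for each $u\in V$, and distinct ground terms $s_u$ with root $\mathbf f$, all of size $O(v)$. Encode $E$ by substituting $s_u$ for the variable of $u$ if $u\in E$, and $\mathbf a$ otherwise. The sample consists of the encodings of $\mathcal E$, which we identify with the sets they encode.

As in [4], using distinct terms removes the effect of repeated variables: every lgg of encodings is regular. So the nonempty closed sets are the nonempty sets of the form $\{E\in\mathcal E:Y\subseteq E,\ E\cap B=\emptyset\}$. For a cover $A$, put $B_i=V\setminus\bigcup A_i$, and put $Y_i=\bigcap A_i$ if $A_i\ne\emptyset$. The pair $(Y_i,B_i)$ then describes $A_i$. Our map sends $A$ to $(B_1,\dots,B_k)$.

Let $T$ be a maximal box. The sets $\{E\in\mathcal E:E\cap T_i=\emptyset\}$ form a cover. For a tight cover below it, $B_i\supseteq T_i$. Choosing one element from each $B_i$ gives a set in no component, hence a member of $R$. So $(B_1,\dots,B_k)$ is a box containing $T$, and it equals $T$.

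We now count the tight covers $A$. Let $W$ be the union of the $Y_i$, so $|W|\le k^2$. Call $A_i$ *small* if it is empty or $B_i\subseteq W$. Whether $E\in\mathcal E$ lies in a small component depends only on $E\cap W$. The sets $Y_i$ and the small components have $v^{O(1)}$ possible values. Let $I$ index the other components, and suppose $I\ne\emptyset$.

By tightness, some member of $\mathcal E$ lies in no small component. Let $Y$ be any minimal such member. Then $Y\subseteq W$. For $u\in Y$, the set $Y\setminus\{u\}$ lies in a small component $A_{i(u)}$, with $Y_{i(u)}\subseteq Y$ and $B_{i(u)}\cap Y=\{u\}$. These indices are distinct, so $|Y|\le k-|I|$.

For any choice of $u_i\in B_i\setminus W$, $i\in I$, the set $E=Y\cup\{u_i:i\in I\}$ has size at most $k$ and lies in no component. Thus $E\in R$. Hence $|Y|=k-|I|$, and every small component is some $A_{i(u)}$. For $i\in I$, the set $E\setminus\{u_i\}$ can lie only in $A_i$, so $Y_i\subseteq Y$ and $B_i\cap Y=\emptyset$. We conclude that $Y=W$. Since $Y$ was arbitrary, every member of $\mathcal E$ outside the small components contains $W$.

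The singletons of $W$ and the sets $B_i$, $i\in I$, form a box in some order. Extend it to a maximal box, and let $\widehat B_i$ be the component containing $B_i$. A member of $\mathcal E$ containing $W$ must miss some $\widehat B_i$, and then it lies in $A_i$. Replacing each $B_i$ by $\widehat B_i$ therefore leaves a cover. Tightness gives $B_i=\widehat B_i$. So $A$ is determined by a maximal box and data with $v^{O(1)}$ possible values. □

Write $[m]=\{1,\dots,m\}$.

**Lemma 12** *Let $m\ge2$, $h=\lceil\log_2m\rceil+1$ and $\delta=1/(60h)$. There is a finite set, of size at least two, each of whose Cartesian powers $\Omega$ carries a polynomial time map $\sigma:\Omega^2\to2^{[m]}$ such that:*

1. *$\sigma(b,c)=\emptyset$ if and only if $b=c$.*
2. *For $\emptyset\ne J\subsetneq[m]$, the relation $R_J=\{(b,c):\sigma(b,c)\subseteq J\}$ has at most $|\Omega|^{1-\delta}$ maximal boxes.*

**Proof.** Let $\Delta$ be even and sufficiently large in terms of $m$. Take $\Delta^4$ initially empty *lines* of each of $m$ colours. We add $\omega=\Delta^5/2$ *points*, one at a time. Each is placed on one line of every colour, with at most $\Delta$ points per line.

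Call two lines adjacent if they share a point. For a new point, choose its lines one by one, at pairwise distance greater than three. This is possible because fewer than $\Delta^4/2$ lines of a colour are full, and the distance condition excludes at most $m(m\Delta+1)^3<\Delta^4/2$ lines. The result has no cycle of two, three or four points joined by distinct lines.

For $\Gamma\subseteq[m]$, write $b\approx_\Gamma c$ if $b=c$ or the points share a line with colour in $\Gamma$. If $|\Gamma|=1$, this relation has at most $\Delta^4$ maximal boxes.

For any $\Gamma$ it has at most $2\omega+m\Delta^4\le3\omega$ maximal boxes. Indeed, at most $2\omega$ have a singleton side. Suppose both sides have at least two points, and consider only lines with colour in $\Gamma$. If two points on one side share a line, the absence of triangles puts the other side, and then both sides, on that line. If no two points on either side share a line, we obtain a cycle of four points, which is impossible.

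Choose $s\in[h]$ uniformly, and put each colour in $\Gamma$ independently with probability $2^{-s}$. For nonempty $J$, some $s$ makes $y=|J|2^{-s}$ lie in $(1/4,1/2]$. For this $s$, the probability of $|J\cap\Gamma|=1$ is at least $y(1-y)>1/6$. All probabilities are rational. Hence there is a finite list $\Gamma_1,\dots,\Gamma_d$ such that, for every nonempty $J$, at least a fraction $\eta=1/(6h)$ of its members meet $J$ exactly once. Repeating the list preserves this property.

Let $\Omega$ be the set of $d$-tuples of points, and put $\sigma(b,c)=\bigcup_i\sigma_i(b_i,c_i)$, where
$$\sigma_i(b_i,c_i)=\begin{cases}\emptyset&\text{if }b_i=c_i,\\ \{j\}&\text{if }b_i\ne c_i\text{ share a line of colour }j\in\Gamma_i,\\ [m]&\text{otherwise.}\end{cases}$$
For $J\ne[m]$, the relation $R_J$ is the product of the relations $\approx_{J\cap\Gamma_i}$, and its maximal boxes are the products of theirs. If $J\ne\emptyset$ and $\Delta^{\eta/2}\ge3$, their number is at most
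$$(3\omega)^d\Delta^{-\eta d}\le\omega^d\Delta^{-\eta d/2}\le(\omega^d)^{1-\eta/10}=|\Omega|^{1-\delta}.\qquad\square$$

**Proof of Theorem 10.** We may assume that $G$ has an edge. Divide $\ell$ *slots* into classes $X_1,\dots,X_k$ of size $r$, indexed modulo $k$. Let $\Pi_i$ be the set of unordered pairs of slots outside $X_i$. Identify each $\Pi_i$ with $[m]$, where $m=\binom{\ell-r}{2}$. Add isolated vertices so that the vertex set of $G$ is a set $\Omega$ from Lemma 12, with $|\Omega|=O(D)$.

Let $V_i$ consist of the pairs $(e,\alpha)$ such that $e\in\Pi_i$ and $\alpha$ maps $e$ onto an edge of $G$. Thus $|V_i|=O(D^2)$. A tuple $((e_1,\alpha_1),\dots,(e_k,\alpha_k))$ belongs to $R$ if
$$e_i\notin\sigma(\alpha_{i+1}(x),\alpha_j(x))$$
for all $i$, all $j\notin\{i,i+1\}$, and all $x\in X_i\cap e_{i+1}\cap e_j$.

Given nonempty sets $T_i\subseteq V_i$, let $J_i\subsetneq\Pi_i$ be the set of pairs not occurring in $T_i$. For $x\in X_i$, let $B_x$ be the set of values given to $x$ by members of $T_{i+1}$. Let $C_x$ be the set of values given to it by members of the $T_j$ with $j\notin\{i,i+1\}$. Then $T$ is a box exactly when
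$$B_x\times C_x\subseteq R_{J_i}\quad\text{for all }i\text{ and all }x\in X_i,\tag{2}$$
where $R_\emptyset$ is equality.

Call a box *full* if every $J_i$ is empty. In a full box, $B_x$ and $C_x$ are nonempty, so (2) makes them the same singleton. Since $k\ge3$, every pair of slots belongs to some $\Pi_i$. These values therefore form an $\ell$-clique. Conversely, restricting an $\ell$-clique to the pairs gives a full box, which extends to a full maximal box.

We count the other maximal boxes $T$. For each $x\in X_i$, extend $(B_x,C_x)$ to a maximal box $(\widehat B_x,\widehat C_x)$ of $R_{J_i}$. If a side is empty, use $(\emptyset,\Omega)$ or $(\Omega,\emptyset)$ instead. Let $\widehat T_j$ contain all $(e,\alpha)\in V_j$ with $e\notin J_j$ such that $\alpha(x)\in\widehat B_x$ for $x\in e\cap X_{j-1}$, and $\alpha(x)\in\widehat C_x$ for the other $x\in e$. By (2), $\widehat T$ is a box. It contains $T$, so $\widehat T=T$.

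Thus the sets $J_i$ and the pairs $(\widehat B_x,\widehat C_x)$ determine $T$. As some $J_i$ is nonempty, Lemma 12 bounds the number of such $T$ by
$$2^{km}(|\Omega|+2)^{\ell-r}(|\Omega|^{1-\delta}+2)^r=O(D^{\ell-\delta r}).$$
Since $m\le\ell^2$, we have $\delta r\ge\gamma\ell/\log\ell$ for some $\gamma=\gamma(k)>0$.

Apply Lemma 11 to $R$. Statement 1 follows, because $N$ is at most the number of tight covers. For statement 2, take each output $Q$ and discard the patterns that match no example. Compute $\operatorname{Up}(Q)$, and test whether the map of Lemma 11 sends one of its members to a full box. The language of every tight cover contains a minimal language, so every tight cover is examined. □

## 4 Discussion

Suppose that for some $k\ge3$, over an alphabet as in Theorem 10, ALL-MMG($k$) could be solved in time $Nn^{O(1)}$, as polynomial delay would imply. Run that algorithm on the sample of Theorem 10, and report a clique if it exceeds the time allowed by statement 1. Otherwise use statement 2. This decides $\ell$-clique in time $O(D^{\ell-\gamma\ell/\log\ell+c''})$, with $c''$ independent of $\ell$.

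It is conjectured that no *combinatorial* algorithm, informally one avoiding methods such as fast matrix multiplication, solves $\ell$-clique in time $O(D^{\ell-\varepsilon})$; see [1]. Our algorithm and reduction are both combinatorial. Under that conjecture, such algorithms achieve polynomial delay for $k=2$ and for no larger $k$. This is not a lower bound for all algorithms, since algebraic methods find cliques faster [11]. Passing to hypergraphs would not make it one, because the hyperclique hypothesis has been refuted [8].

Theorem 5 also applies outside learning theory. Maximal boxes are the closed patterns of $k$-ary relations studied in data mining [6], and for $k=3$ they are known as triadic concepts. For $k=2$, polynomial delay for boxes is classical [14]. For general $k$, the algorithm of Eiter and Gottlob [7] for hypergraphs of bounded rank applies, with an exponent of $M$ that grows with $k$. The consensus method, described for bicliques in [2], combines all pairs of boxes and gives exponent two. We know of no earlier subquadratic bound for any $k\ge3$. For triadic concepts, our exponent is $4/3$.

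Several ingredients come from earlier work. The distributive step in Lemma 4 is the conversion of $k$-term DNF to $k$-CNF used by Pitt and Valiant [12]. Step (b) of Theorem 5 is a consensus, and the division into frequent and rare keys follows the high-degree/low-degree method of [3]. Splitting terms and treating repeated variables separately go back to Lassez and Marriott [9]. Lemma 12 uses isolation at logarithmically many scales, in the manner of [15]. Collapsing failed assignments into few outputs is also the plan of the reduction of Kobayashi, Kurita and Wasa, as adapted by Mary [10] to hypergraphs of rank at least four.

Our algorithm stores its output, and its constant $c$ is large when $\sharp\Sigma\le k$. When $\sharp\Sigma>k$, compactness allows $g=0$ and $c=O(k)$. We have not shown that the exponent $2-2/k$ is optimal. It remains open whether time $N^{1+\varepsilon}n^{c(\varepsilon)}$ is possible for every $\varepsilon>0$.
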